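\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Hn}{\mathrm H_0}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Optimal comparison of brain networks with dependent links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The links of a brain network are dependent, and the form of the dependence is rarely known. We study the analysis of variance (ANOVA) problem of Fraiman and Fraiman, which asks whether several groups of networks have the same mean, with no assumption on this dependence. We construct a test that is valid in finite samples, for any number of nodes and groups, and whose statistic is centred and asymptotically normal under the null hypothesis. The edit distance that it detects is given by an explicit function of the sample sizes and of the unknown covariance matrices of the links. We also prove a lower bound around each individual null distribution. The bounds agree up to constants, without logarithmic factors, if the number of groups is bounded, or the groups have comparable sizes, or the mean network is not close to a binary one.

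\medskip\noindent\textbf{Keywords:} Brain networks, ANOVA test, dependent links, edit distance, local minimax rate.
\end{abstract}

\section{Introduction}

Many questions in neuroscience come down to deciding whether several groups of subjects have the same average brain connectivity. Each subject contributes one network on a common set of regions, and there are often more possible links than subjects. The links of one subject are not independent. Two links that share a region are computed from a common signal, and a change in the state of the subject can move a whole module at once. A test for such data should be valid whatever the dependence is. One would also like to know how the dependence determines the size of the differences that can be detected.

Fraiman and Fraiman~\cite{FF} proposed an ANOVA statistic for networks based on the edit distance. Their Theorem~1 states that the statistic is centred and asymptotically standard normal under the null hypothesis, and that the test is consistent. The number of nodes and groups is fixed, the normalizing constant is computed for independent links, and no detection rate is given. Moreover, the last two claims do not hold in the stated generality. Appendix A3 gives counterexamples with a single link.

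Other work covers parts of the problem. Asymptotic tests for means with correlated coordinates are given in~\cite{Gin,CQ,WX,KR}. For two groups with independent links, worst-case detection rates are known in several norms~\cite{Gho,Cha,Dan}, including the edit distance~\cite{Cha}. Finer $L_1$ rates, which depend on the individual distribution, are known for multinomial data~\cite{VV,Lam}, and for independent Bernoulli or Gaussian coordinates with a known null distribution~\cite{CC,CMS}. Blanchard and Fermanian~\cite{BF} allow arbitrary unknown covariances for two groups, with separation in the Euclidean distance. They obtain matching bounds for Gaussian data and upper bounds for bounded data. Converting their rate to the edit distance can lose a power of the number of nodes (Example~3).

In this paper we determine the detection rate in edit distance, distribution by distribution, under arbitrary dependence. A single test attains it without knowing the covariances, even when there are far too few subjects to estimate them. As far as we know, this rate was not known even for two groups of equal size. The statistic also has the three properties stated in~\cite{FF}.

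Section~2 presents the test and the two main theorems. Section~3 evaluates the rate in several models, and Section~4 discusses sample size and limitations. The proofs are in the Appendix.

\section{Network Theory Framework}

All networks have the same $v\ge2$ nodes, and so $N=v(v-1)/2$ possible links, indexed by $e$. We identify a network with a vector $X\in[0,1]^N$ and call it binary if $X\in\{0,1\}^N$. The edit distance is $d(X,X')=\|X-X'\|_1$. We write $D_t$ for the diagonal matrix with diagonal $t$, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. Unless stated otherwise, $C$ is a universal constant whose value may change.

We observe $m\ge2$ independent groups. Group $k$ consists of $n_k$ independent networks with law $P_k$, mean $\mu_k$ and $N\times N$ covariance matrix $\Sigma_k$. Put $P=(P_1,\dots,P_m)$ and $K=\min_k n_k$, and assume $K\ge16$. The hypothesis is
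\[
\Hn:\ \mu_1=\dots=\mu_m .
\]
The laws are otherwise arbitrary, and they may differ under $\Hn$. A test has level $\alpha$ if it rejects with probability at most $\alpha$ for every $P$ satisfying $\Hn$.

\begin{definition}\leavevmode
\begin{enumerate}
\item[(a)] The distance from $P$ to the null hypothesis is
\[
\Delta(P)=\min_{M\in[0,1]^N}\sum_{k=1}^m d(\mu_k,M).
\]
For two groups, $\Delta(P)=d(\mu_1,\mu_2)$.
\item[(b)] The effective variability of a covariance matrix $\Sigma$ is
\[
\kappa(\Sigma)=\inf\Big\{\Big(\sum_{e,e'}\frac{\Sigma(e,e')^2}{w_ew_{e'}}\Big)^{1/4}:\ w_e>0,\ \sum_e w_e=1\Big\}.
\]
\item[(c)] The detection radius is
\begin{equation}\label{rho}
\rho(P)=\Big(\sum_{k=1}^m r_k^{4/3}\Big)^{3/4},\qquad
r_k=\frac{\kappa(\Sigma_k)}{\sqrt{n_k}}+\frac{N}{n_k}.
\end{equation}
\end{enumerate}
\end{definition}

Part (b) comes from the classical identity $\|y\|_1^2=\inf_w\sum_e y_e^2/w_e$. Each choice of $w$ gives a sum of squares that dominates the squared edit distance, and $\kappa$ corresponds to the choice with the least noise. The term $N/n_k$ accounts for rare subjects, who may be absent from the sample and still move the mean of every link.

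\subsection{Detecting network differences}

\textbf{The statistic.} We use a weighted between-group sum of squares, with weights learned from the data. Weighted statistics on a split sample appear in~\cite{CC}, where the weights come from a known null distribution. Conditioning on one half of the sample to obtain a normal limit is an idea of Kim and Ramdas~\cite{KR}. Step~1 below is related in spirit to the iteration for Lewis weights in~\cite{CP}.

Let $\ell_k=\lfloor n_k/16\rfloor$. In group $k$, take two disjoint blocks of $\ell_k$ networks and call their averages $Y_k$ and $Y_k'$. Arrange another $14\ell_k$ networks in pairs $(X,X')$ and form the $7\ell_k$ vectors $Z=(X-X')/\sqrt2$. They are independent, lie in $[-1,1]^N$, and satisfy $\E ZZ^\top=\Sigma_k$.

A \emph{batch of size $q$} consists of $2q$ of these vectors that have not yet been used, say $Z_1,\dots,Z_q,Z_1',\dots,Z_q'$. For $t\in(0,1]^N$ it gives
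\[
\hat g_e(t)=\frac1{q^2}\sum_{i,j=1}^q Z_i(e)Z_j'(e)\,Z_i^\top D_tZ_j',\qquad
\hat F(t)=\sum_e t_e\hat g_e(t)=\frac1{q^2}\sum_{i,j=1}^q(Z_i^\top D_tZ_j')^2 .
\]

\begin{enumerate}
\item[1.] \emph{Link weights.} In group $k$, start from $t=(1,\dots,1)$. For $j$ decreasing from $\lfloor\log_2\ell_k\rfloor$ to $1$, take a batch of size $\lfloor\ell_k/2^j\rfloor$ and replace $t$ by $t'$, where
\begin{equation}\label{update}
\frac1{t_e'}=\frac1{t_e}+\frac N{2^j}\,\frac{|\hat g_e(t)|^{1/2}}{\sum_{e'}|\hat g_{e'}(t)|^{1/2}} .
\end{equation}
If the denominator is zero, keep $t$. Call the final vector $t_k$.

\item[2.] \emph{Group weights.} Compute $\hat F(t_k)$ from two batches of size $\ell_k$, obtaining $\hat F_{k1}$ and $\hat F_{k2}$. Set
\[
\hat s_k^2=\frac{\hat F_{k1}+\hat F_{k2}}2+\Big(\frac{9N}{\ell_k}\Big)^2,\qquad
\hat\omega_k=\Big(\frac{N\hat s_k}{\ell_k}\Big)^{2/3},\qquad
u_{ke}=\frac{Nt_{ke}}{\hat\omega_k},
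\]
\[
\hat\Omega=\sum_k\hat\omega_k,\qquad b=\max_k\frac{N^2}{\hat\omega_k\ell_k^2},\qquad R=b^{1/2}\hat\Omega^{3/4}.
\]

\item[3.] \emph{Comparison.} Let $L$ be the symmetric $mN\times mN$ matrix defined by
\[
y^\top Ly=\sum_e\min_{c\in\mathbb R}\sum_k u_{ke}(y_{ke}-c)^2 .
\]
Stack the averages into $Y,Y'\in\mathbb R^{mN}$, and let $h=LY'$, with blocks $h_1,\dots,h_m$. With $\ell_k$ unused vectors $Z_{ki}$ from each group, define
\begin{equation}\label{T}
T=-\frac{Y^\top LY'}{(\hat W+8R)^{1/2}},\qquad
\hat W=\sum_{k=1}^m\frac1{\ell_k^2}\sum_{i=1}^{\ell_k}(Z_{ki}^\top h_k)^2 .
\end{equation}
\end{enumerate}
The three steps use at most $2\ell_k$, $4\ell_k$ and $\ell_k$ of the vectors $Z$. They take $O(N\sum_kn_k^2)$ operations, since no $N\times N$ matrix needs to be formed. As in~\cite{FF}, negative values of $T$ count against $\Hn$.

\begin{theorem}\label{upper}
The following hold for all $v\ge2$, $m\ge2$, $K\ge16$ and all laws $P$.
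\begin{enumerate}
\item[i)] Under $\Hn$, $\E T=0$ and $\E T^2\le2$. In particular, the test that rejects when $T\le-\sqrt{2(1-\alpha)/\alpha}$ has level $\alpha$.
\item[ii)] Under $\Hn$, if $v$, $m$ and $P$ are fixed and no $\Sigma_k$ is zero, then $T$ converges in law to Normal$(0,1)$ as $K\to\infty$. No condition on the ratios of the $n_k$ is needed.
\item[iii)] Under the alternative, for every $x\ge0$,
\[
\PP(T>-x)\le C\Big(\frac{(1+x)\,\rho(P)}{\Delta(P)}\Big)^{4/5}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix A1. By iii), the test is consistent along any sequence with $\Delta/\rho\to\infty$, however the nodes, groups and laws vary. We now ask whether another test could detect smaller differences.

\medskip\noindent
\textbf{Optimality.} Fix $P$ satisfying $\Hn$, with common mean $\mu_0$. Let $\cN(P)$ be the set of $Q=(Q_1,\dots,Q_m)$ such that, for each $k$,
\[
Q_k\le 2P_k+\nu_k\quad\text{for some positive measure $\nu_k$ of total mass at most $1/n_k$.}
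\]
Thus $Q_k$ is a bounded reweighting of $P_k$, except for an expected number of at most one subject. Define
\[
\gamma=\max\Big\{m^{-3/4},\ \frac K{\max_kn_k},\ \frac2N\sum_e\min(\mu_{0e},1-\mu_{0e})\Big\}\in(0,1].
\]

\begin{theorem}\label{lower}
Let $P$ satisfy $\Hn$.
\begin{enumerate}
\item[i)] Every $Q\in\cN(P)$ satisfies $\rho(Q)\le3\rho(P)$.
\item[ii)] For every test of level $\alpha$ and every $\varepsilon\in(0,1)$, there is $Q\in\cN(P)$ with
\[
\Delta(Q)\ge\varepsilon\gamma\rho(P)/4000
\]
at which the power is at most $\alpha+\varepsilon$. If $n_k\kappa(\Sigma_k)^2\ge N^2$ for every $k$, then $\gamma$ can be replaced by $1$.
\end{enumerate}
If the $P_k$ are laws of binary networks, the $Q_k$ in ii) can be taken binary, and the test only needs to have level $\alpha$ for binary laws.
\end{theorem}

The proof is in Appendix A2. For $\alpha,\beta>0$ with $\alpha+\beta<1$, let $\rho^*(P)$ be the infimum of the numbers $r$ for which some test of level $\alpha$ has power at least $1-\beta$ at every $Q\in\cN(P)$ with $\Delta(Q)\ge r$. This test may be designed with full knowledge of $P$. The two theorems give the following.

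\begin{corollary}\label{cor}
For every $P$ satisfying $\Hn$,
\[
\frac{1-\alpha-\beta}{4000}\,\gamma\,\rho(P)\ \le\ \rho^*(P)\ \le\ C\alpha^{-1/2}\beta^{-5/4}\rho(P).
\]
The test of Theorem~\ref{upper} attains the upper bound for all $P$ simultaneously.
\end{corollary}

In particular, for a bounded number of groups $\rho^*(P)$ is of order $\rho(P)$, with no further condition on the laws, the sample sizes or the number of nodes.

\section{Examples and Applications}

Write $\sigma_e^2=\Sigma(e,e)$. Keeping only the diagonal terms in the definition of $\kappa$, or using $|\Sigma(e,e')|\le\sigma_e\sigma_{e'}$, and then optimizing over $w$, gives
\[
\Big(\sum_e\sigma_e^{4/3}\Big)^{3/4}\le\kappa(\Sigma)\le\sum_e\sigma_e .
\]
Uncorrelated links attain the left side and perfectly correlated links attain the right side. If the links split into mutually uncorrelated modules, optimizing the total weight of each module shows that $\kappa^{4/3}$ is additive over modules.

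\medskip\noindent
\textit{\textbf{Example 1.}} For independent binary links with probabilities $p_e$, we have $\kappa^2=(\sum_e[p_e(1-p_e)]^{2/3})^{3/2}$. This is the $2/3$-norm of~\cite{VV,CC}, so $\kappa^2$ extends that norm to dependent data. For two groups of size $K$, with the $p_e$ bounded away from $0$ and $1$,
\[
\rho\asymp v^{3/2}/\sqrt K+v^2/K .
\]
The first term is the optimal rate when the links are known to be independent~\cite{Cha}. Hence allowing arbitrary dependence costs only a constant factor when $K\ge v$. When $K$ is much smaller than $v$ the rate is worse, and Theorem~\ref{lower} shows that this cannot be avoided.

\medskip\noindent
\textit{\textbf{Example 2.}} Suppose that each subject has a random effect at each node. Assume that links with no common node are uncorrelated, and that all link variances, and all covariances of adjacent links, equal two fixed positive constants. The sum defining $\kappa$ is convex in $w$ and invariant under relabelling of the nodes. Equal weights are therefore optimal, and $\kappa=(N\|\Sigma\|_F)^{1/2}\asymp v^{7/4}$.

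\medskip\noindent
\textit{\textbf{Example 3.}} Let every link have probability $1/2$. Suppose that an unknown set of $\lfloor N^{3/4}\rfloor$ links switches on and off together, and that the other links are independent of this set and of each other. Additivity gives $\kappa\asymp N^{3/4}$, the same order as for independent links. The Euclidean rate $(\|\Sigma\|_F/K)^{1/2}$ of~\cite{BF}, combined with $\|y\|_1\le\sqrt N\|y\|_2$, gives $N^{7/8}$ in place of $\kappa$. Standardizing the links does not help, because their variances are equal. For $K\ge v$, the learned weights improve this radius by a factor of order $v^{1/4}$.

\medskip\noindent
\textit{\textbf{Example 4.}} For $m$ groups of equal size with all $r_k$ equal to $r$, the smallest detectable distance per group is $\Delta/m\asymp m^{-1/4}r$. Pooling many groups thus detects differences below the radius for any one pair.

\section{Discussion}

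The detection radius depends on the laws only through their covariance matrices, and on each matrix only through $\kappa$. The proof that the weights can be learned rests on one observation: the error made in learning them has the same order, $N/n_k$, as the error caused by rare subjects, which no valid test avoids.

\subsection{Sample size}
Consider two groups of size $K$, and let $\kappa$ be the larger of their effective variabilities. Solving $\rho\asymp\Delta$ shows that detecting an edit distance $\Delta$ takes on the order of
\[
\kappa^2/\Delta^2+N/\Delta
\]
subjects per group. This is a statement about orders of magnitude. We have not optimized the constants or the dependence on $\alpha$ and $\beta$. The finite-sample critical value is conservative, and we have not studied the test numerically.

\subsection{Many unbalanced groups}
The bounds in Corollary~\ref{cor} can differ in order only when three things happen together: there are many groups, their sizes are very unequal, and most entries of the mean network are close to $0$ or $1$. We leave this case open. It does not restrict the form of the dependence. Indeed, for any $P$, the maps $X\mapsto\frac12\mathbf 1+\frac12(X-\mu_k)$ produce a null distribution of weighted networks with covariances $\Sigma_k/4$ and $\gamma=1$.

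\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{A1- Proof of Theorem 1}

\subsubsection*{Notation}
For a covariance matrix $\Sigma$ and a positive vector $t$, put
\[
g_e(t)=\sum_{e'}\Sigma(e,e')^2t_{e'},\qquad
F(t)=\sum_et_eg_e(t)=\|D_t^{1/2}\Sigma D_t^{1/2}\|_F^2 .
\]
Thus $\kappa^4=\inf_wF(1/w)$. We write $F_k$ when $\Sigma=\Sigma_k$. We shall use that $0\preceq A\preceq A'$ implies $\|A\|_F\le\|A'\|_F$.

Let $\cG$ be the $\sigma$-field generated by the data used in Steps 1 and 2. The vectors $Y$ and $Y'$ are independent of each other and of $\cG$. Each has mean $\mu=(\mu_1,\dots,\mu_m)$ and block diagonal covariance $\Gamma$, with blocks $\Sigma_k/\ell_k$. Put
\[
S=Y^\top LY',\qquad W=h^\top\Gamma h,\qquad V=\tr(L\Gamma L\Gamma).
\]
By definition, $0\preceq L\preceq D_u$, and $L\mu=0$ under $\Hn$. The operator norm of $L^{1/2}\Gamma L^{1/2}$ is at most $\sqrt V$, so
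\begin{equation}\label{op}
y^\top L\Gamma Ly\le\sqrt V\,y^\top Ly\qquad(y\in\mathbb R^{mN}).
\end{equation}
Finally, $\hat\omega_k^3\ge81N^4/\ell_k^4$, which gives
\begin{equation}\label{bR}
b\le\hat\Omega^{1/2}/9,\qquad R\le\hat\Omega/3 .
\end{equation}

\subsubsection*{A1.1- The weights}
The first two lemmas concern one group, and we omit the index $k$.

\begin{lemma}\label{L1}
Fix $t\in(0,1]^N$.
\begin{enumerate}
\item[(a)] $\sum_eg_e(t)^{1/2}\le\kappa F(t)^{1/4}$.
\item[(b)] For a batch of size $q$, let $\eta=N/q$ and $\cE=\sum_et_e|\hat g_e(t)-g_e(t)|$. Then $\E\hat F(t)=F(t)$, $|\hat F(t)-F(t)|\le\cE$, and
\[
\E\cE^2\le2\eta F(t)^{3/2}+\eta^2F(t).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The matrix with entries $\Sigma(e,e')^2$ is positive semidefinite by the Schur product theorem. For $w>0$ with $\sum_e w_e=1$, two applications of Cauchy--Schwarz give
\[
\Big(\sum_eg_e(t)^{1/2}\Big)^2\le\sum_e\frac{g_e(t)}{w_e}\le F(t)^{1/2}F(1/w)^{1/2}.
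\]
Take the infimum over $w$.

(b) Let $\phi_e=Z(e)Z'(e)Z^\top D_tZ'$. Then $\E\phi_e=g_e(t)$, and the first two claims follow from $\hat F=\sum_et_e\hat g_e$. Also $\E\phi_e^2\le\E(Z^\top D_tZ')^2=F(t)$. The conditional mean $\E(\phi_e\mid Z)=Z(e)(\Sigma D_tZ)(e)$ has second moment at most $(\Sigma D_t\Sigma D_t\Sigma)(e,e)$, and the same holds given $Z'$. Two terms of $\hat g_e$ are independent unless they share a vector. Hence
\[
\Var\hat g_e(t)\le\frac2q(\Sigma D_t\Sigma D_t\Sigma)(e,e)+\frac{F(t)}{q^2}.
\]
Since $\sum_et_e\le N$, Cauchy--Schwarz gives
\[
\E\cE^2\le N\sum_et_e\Var\hat g_e(t)\le2\eta\tr\big((D_t\Sigma)^3\big)+\eta^2F(t).
\]
The eigenvalues of $D_t\Sigma$ are nonnegative and their squares sum to $F(t)$. So the trace is at most $F(t)^{3/2}$.
\end{proof}

\begin{lemma}\label{L2}
The output $t$ of Step~1 satisfies $t\in(0,1]^N$, $\sum_e1/t_e\le2N$, and
\[
\E F(t)\le Cs_*^2,\qquad\text{where } s_*=\kappa^2/N+N/\ell .
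\]
\end{lemma}

\begin{proof}
The update with index $j$ does not increase any $t_e$, and it adds at most $N2^{-j}$ to $\sum_e1/t_e$. This proves the first two claims, for every iterate.

Consider this update, and let $G=\sum_e|\hat g_e(t)|^{1/2}$. Formula \eqref{update} gives $t_e'|\hat g_e(t)|\le2^jG|\hat g_e(t)|^{1/2}/N$. Since $t'\le t$,
\[
F(t')\le\sum_et_e'g_e(t)\le\sum_et_e'|\hat g_e(t)|+\cE\le2^jG^2/N+\cE .
\]
This also holds when $G=0$. By Lemma~\ref{L1}(a), Cauchy--Schwarz and $\sum_e1/t_e\le2N$,
\[
G\le\sum_eg_e(t)^{1/2}+\sum_e|\hat g_e(t)-g_e(t)|^{1/2}\le\kappa F(t)^{1/4}+(2N\cE)^{1/2}.
\]
Therefore
\begin{equation}\label{step}
F(t')\le2^j\big(2s_*F(t)^{1/2}+5\cE\big).
\end{equation}

Let $J=\lfloor\log_2\ell\rfloor$. Let $x_j$ be the value of $\max\{1,\E F(t)/s_*^2\}$ just before the update with index $j$, and let $x_0$ be its final value. The batch used in that update is independent of $t$ and has $\eta\le2^{j+1}N/\ell\le2^{j+1}s_*$. By \eqref{step}, Lemma~\ref{L1}(b) and Jensen's inequality,
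\[
x_{j-1}\le2^j\big(2x_j^{1/2}+10\cdot2^{j/2}x_j^{3/4}+10\cdot2^jx_j^{1/2}\big)\le22\cdot4^jx_j^{3/4}.
\]
Initially $F(t)\le N^2$, so $x_J\le\ell^2\le4^{J+1}$. Iterating,
\[
\log x_0\le\sum_{j\ge1}(3/4)^{j-1}\log(22\cdot4^j)+(3/4)^J(J+1)\log4\le C .\qedhere
\]
\end{proof}

\begin{lemma}\label{L3}
For every $P$, $\ \E(V/\hat\Omega)\le6$ and $\E(V+\hat\Omega)\le C\rho(P)^{4/3}$.
\end{lemma}

\begin{proof}
We first condition on $t_1,\dots,t_m$. Put $s_k^2=F_k(t_k)+(9N/\ell_k)^2$ and $y_k=\hat s_k^2/s_k^2$. We claim that
\begin{equation}\label{y}
\E y_k=1,\qquad\E(1/y_k)\le6 .
\end{equation}
The first identity follows from Lemma~\ref{L1}(b). For the second, write $F=F_k(t_k)$ and $\eta=N/\ell_k$. If $F\le81\eta^2$, then $1/y_k\le2$. Otherwise Chebyshev's inequality gives, for $i=1,2$,
\[
\PP(\hat F_{ki}<F/2)\le8\eta/\sqrt F+4\eta^2/F\le9\eta/\sqrt F .
\]
The two events are independent, so both occur with probability at most $81\eta^2/F$. In that case $1/y_k\le2F/(81\eta^2)$, and in the remaining case $1/y_k\le4$. This proves \eqref{y}.

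Let $\omega_k=(Ns_k/\ell_k)^{2/3}$, $\Omega=\sum_k\omega_k$ and $\Xi=\Omega^{-1}\sum_k\omega_k/y_k$. Then $\hat\omega_k=\omega_ky_k^{1/3}$ and $\E\Xi\le6$. Since $L\preceq D_u$,
\[
V=\|\Gamma^{1/2}L\Gamma^{1/2}\|_F^2\le\|\Gamma^{1/2}D_u\Gamma^{1/2}\|_F^2
=\sum_k\frac{N^2F_k(t_k)}{\hat\omega_k^2\ell_k^2}\le\sum_k\omega_ky_k^{-2/3}.
\]
Jensen's inequality with weights $\omega_k/\Omega$ gives $V\le\Omega\,\Xi^{2/3}$ and $\hat\Omega\ge\Omega\,\Xi^{-1/3}$. Hence $V/\hat\Omega\le\Xi$, which proves the first claim.

By \eqref{y}, the conditional mean of $V+\hat\Omega$ is at most $(6^{2/3}+1)\Omega$. Now remove the conditioning. Lemma~\ref{L2} and $\ell_k\ge n_k/32$ give
\[
\E\omega_k\le\Big(\frac{N^2\E s_k^2}{\ell_k^2}\Big)^{1/3}
\le C\Big(\frac{\kappa(\Sigma_k)^4}{\ell_k^2}+\frac{N^4}{\ell_k^4}\Big)^{1/3}\le Cr_k^{4/3}.\qedhere
\]
\end{proof}

\subsubsection*{A1.2- Proof of i: finite samples}
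Assume $\Hn$ and condition on $\cG$. For each pair $a=(k,i)$ with $i\le\ell_k$, let $z_a\in\mathbb R^{mN}$ equal $Z_{ki}/\ell_k$ in block $k$ and zero elsewhere. Then
\[
\hat W=\sum_a(z_a^\top h)^2,\qquad\sum_a\E z_az_a^\top=\Gamma,\qquad z_a^\top Lz_a\le z_a^\top D_uz_a\le b .
\]
Similarly, $Y'-\mu=\sum_ax_a$, where $x_a$ is a centred network divided by $\ell_k$ and placed in block $k$. The $x_a$ are independent, and $x_a^\top Lx_a\le b$.

Fix $z$ with $z^\top Lz\le b$. Since $L\mu=0$, the variable $z^\top h=\sum_az^\top Lx_a$ is a sum of independent centred terms, each bounded by $b$ in absolute value. Its variance $\sigma^2(z)=z^\top L\Gamma Lz$ is at most $b\sqrt V$, by \eqref{op}. Its fourth moment is therefore at most
\[
3\sigma^4(z)+b^2\sigma^2(z)\le(3b\sqrt V+b^2)\,\sigma^2(z).
\]
Given $\cG$ and $Y'$, the terms of $\hat W$ are independent and their sum has mean $W$. Also $\sum_a\E(\sigma^2(z_a)\mid\cG)=V$. It follows that
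\[
\E\big((\hat W-W)^2\mid\cG\big)\le\sum_a\E\big((z_a^\top h)^4\mid\cG\big)\le3bV^{3/2}+b^2V .
\]
Divide by $R^2=b\hat\Omega^{3/2}$ and take square roots. By \eqref{bR}, Lemma~\ref{L3} and Jensen's inequality,
\[
\E\frac{|\hat W-W|}R\le\E\Big(\sqrt3\,(V/\hat\Omega)^{3/4}+\tfrac13(V/\hat\Omega)^{1/2}\Big)\le\sqrt3\cdot6^{3/4}+\frac{\sqrt6}3<8 .
\]
Given all the data except those in $Y$, the denominator of $T$ is fixed, while $S$ has mean $\mu^\top LY'=0$ and variance $W$. Hence
\[
\E T^2=\E\frac W{\hat W+8R}\le1+\E\frac{|\hat W-W|}{8R}\le2,
\]
and $\E T=0$. Cantelli's inequality gives $\PP(T\le-x)\le2/(2+x^2)$, which proves the claim about the level. \qed

\subsubsection*{A1.3- Proof of ii: the normal limit}
In this part constants may depend on $N$, $m$ and $P$. Let $\ell=\min_k\ell_k$. Since $1/(2N)\le t_{ke}\le1$ and $\Sigma_k\ne0$, the $s_k$ of Lemma~\ref{L3} are bounded above and away from zero. By \eqref{y}, $\ell_k^{2/3}\hat\omega_k$ and its reciprocal are $O_\PP(1)$. Thus, with $u_{\min}=\min_{k,e}u_{ke}$,
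\begin{equation}\label{orders}
1/u_{\min}=O_\PP(\ell^{-2/3}),\qquad R=O_\PP(\ell^{-7/6}).
\end{equation}

In group $k$, the bounded vectors $X-\mu_k$ and $Z$ lie almost surely in the range of $\Sigma_k$. This has two consequences. First, $|y^\top(X-\mu_k)|\le C(y^\top\Sigma_ky)^{1/2}$ for all $y\in\mathbb R^N$. By the Berry--Esseen theorem, the distribution function of
\begin{equation}\label{BE}
y^\top(Y-\mu)/(y^\top\Gamma y)^{1/2}
\end{equation}
is within $C\ell^{-1/2}$ of the standard normal one, uniformly over $y\in\mathbb R^{mN}$ with $y^\top\Gamma y>0$. The same holds for $Y'$. Second, by the law of large numbers, $\ell_k^{-1}\sum_iZ_{ki}Z_{ki}^\top$ lies between $(1-o_\PP(1))\Sigma_k$ and $(1+o_\PP(1))\Sigma_k$. Hence $\hat W=(1+o_\PP(1))W$.

Choose $k$ with $\ell_k=\ell$. Let $y$ be a unit leading eigenvector of $\Sigma_k$, with eigenvalue $\lambda>0$, placed in block $k$. Then $\Gamma\succeq(\lambda/\ell)yy^\top$. Since $m\ge2$, the definition of $L$ gives $y^\top Ly\ge u_{\min}/2$. Therefore
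\[
W\ge\frac\lambda\ell(y^\top LY')^2,\qquad
\Var(y^\top LY'\mid\cG)=y^\top L\Gamma Ly\ge\frac{\lambda u_{\min}^2}{4\ell}.
\]
Apply \eqref{BE} to $Y'$ and the vector $Ly$, conditionally on $\cG$. We find that $W>0$ with probability tending to one and that $1/W=O_\PP(\ell^2/u_{\min}^2)=O_\PP(\ell^{2/3})$. By \eqref{orders}, $R/W\to0$, so $(\hat W+8R)/W\to1$ in probability.

Finally, $S=h^\top(Y-\mu)$. Applying \eqref{BE} conditionally on $\cG$ and $Y'$ shows that $S/\sqrt W$ is asymptotically standard normal. Slutsky's lemma completes the proof. \qed

\subsubsection*{A1.4- Proof of iii: under the alternative}
Let $\Phi=\mu^\top L\mu$, and let $M_e$ be the average of the $\mu_{ke}$ with weights $u_{ke}$. By Cauchy--Schwarz and Lemma~\ref{L2},
\begin{equation}\label{signal}
\Delta^2\le\Big(\sum_{k,e}|\mu_{ke}-M_e|\Big)^2\le\Phi\sum_{k,e}\frac1{u_{ke}}\le2\hat\Omega\,\Phi .
\end{equation}
Given $\cG$, the mean of $S$ is $\Phi$, and \eqref{op} gives
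\[
\Var(S\mid\cG)=V+2\mu^\top L\Gamma L\mu\le V+2\Phi\sqrt V,\qquad
\E(\hat W\mid\cG)=V+\mu^\top L\Gamma L\mu\le V+\Phi\sqrt V .
\]
Fix $z>0$ and work on the event $V+\hat\Omega\le z$. There $V+8R\le3z$, by \eqref{bR}. Put $\epsilon=\sqrt z/\Phi$, which is at most $2z^{3/2}/\Delta^2$ by \eqref{signal}.

If $T>-x$, then either $S<\Phi/2$ or $x^2(\hat W+8R)>\Phi^2/4$. By the inequalities of Chebyshev and Markov,
\[
\PP(T>-x\mid\cG)\le\min\big\{1,\ 4(\epsilon^2+2\epsilon)+4x^2(3\epsilon^2+\epsilon)\big\}\le16(1+x)^2\epsilon .
\]
Bounding the probability of $V+\hat\Omega>z$ by Lemma~\ref{L3}, we obtain
\[
\PP(T>-x)\le C\rho^{4/3}/z+32(1+x)^2z^{3/2}/\Delta^2 .
\]
The choice $z=\rho^{4/3}\big((1+x)\rho/\Delta\big)^{-4/5}$ gives the result. \qed

\subsection*{A2- Proof of Theorem 2}

We use the classical chi-square method for mixtures of alternatives~\cite{IS}. The main task is to perturb an arbitrary law of networks, with no product structure, by the amount $\kappa/\sqrt n$. The term $N/n$ comes from rare contamination, an idea that goes back to Bahadur and Savage~\cite{BS}.

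\subsubsection*{Notation}
For a law $P_0$ of networks, $P_0[f]$ denotes the integral of $f$. An \emph{$a$-perturbation of $(P_0,n)$} is a random function $f$ on networks with the following properties. Here $\E$ averages over $f$, and $f'$ is an independent copy of $f$.
\begin{enumerate}
\item[-] $|f|\le1$, $P_0[f]=0$, and $-f$ has the same law as $f$.
\item[-] $\E\exp(nxP_0[ff'])\le e^{x^2}$ for $|x|\le1$.
\item[-] The vector $\delta=P_0[f(X)X]$ satisfies $\E\|\delta\|_1\ge a$ and $(\E\|\delta\|_1^2)^{1/2}\le4\E\|\delta\|_1$.
\end{enumerate}
The zero function is a $0$-perturbation.

\subsubsection*{A2.1- Combining the groups}

\begin{lemma}\label{L4}
Let $P$ satisfy $\Hn$, and suppose that each $(P_k,n_k)$ has an $a_k$-perturbation. For every test $\psi$ and $\varepsilon\in(0,1)$ there is $Q$ with $Q_k\le2P_k$ for all $k$, such that
\[
\Delta(Q)\ge\varepsilon\|a\|_{4/3}/64,\qquad\E_Q\psi\le\E_P\psi+\varepsilon .
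\]
\end{lemma}

\begin{proof}
We may assume $a\ne0$. Put $x=\varepsilon^2/256$ and $x_k=x(a_k/\|a\|_{4/3})^{2/3}$, so that $\sum_kx_k^2=x^2$. Draw the perturbations $f_k$ independently and let $dQ_k=(1+\sqrt{x_k}f_k)\,dP_k$. This law is at most $2P_k$ and has mean $\mu_0+\sqrt{x_k}\delta_k$. Put
\[
\Lambda_k=\sqrt{x_k}\,\E\|\delta_k\|_1,\qquad\Lambda=\sum_k\Lambda_k\ge\sqrt x\,\|a\|_{4/3}.
\]
The triangle inequality gives
\[
\frac1{m-1}\sum_{k<l}\|\sqrt{x_k}\delta_k-\sqrt{x_l}\delta_l\|_1\le\Delta(Q)\le\sum_k\sqrt{x_k}\|\delta_k\|_1 .
\]
The $\delta_k$ are independent and centred. By Jensen's inequality, the term $(k,l)$ on the left has mean at least $\max(\Lambda_k,\Lambda_l)\ge(\Lambda_k+\Lambda_l)/2$. Thus $\E\Delta(Q)\ge\Lambda/2$, and Minkowski's inequality gives $\E\Delta(Q)^2\le16\Lambda^2$. By the Paley--Zygmund inequality, the event $\mathcal A=\{\Delta(Q)\ge\Lambda/4\}$ has probability $p\ge1/256$.

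Mix the laws of the whole sample over $Q$, conditionally on $\mathcal A$. Let $\chi^2$ be the chi-square divergence of this mixture from the law of the sample under $P$. Use primes for an independent copy, and put $U=\sum_kn_kx_kP_k[f_kf_k']$. Then
\[
\chi^2=\E\Big(\prod_k(1+x_kP_k[f_kf_k'])^{n_k}-1\ \Big|\ \mathcal A\cap\mathcal A'\Big)
\le\E(e^U-1\mid\mathcal A\cap\mathcal A')\le\frac{(\E(e^U-1)^2)^{1/2}}p .
\]
Since $U$ is symmetric, $\E e^U\ge1$. Also $\E e^{2U}\le e^{4x^2}$. Hence $\E(e^U-1)^2\le e^{4x^2}-1\le8x^2$, and $\chi^2\le4\varepsilon^2$.

The total variation distance is at most $\frac12\sqrt{\chi^2}\le\varepsilon$. So the average power over $\mathcal A$ is at most $\E_P\psi+\varepsilon$, and some $Q$ in $\mathcal A$ has the required properties.
\end{proof}

\subsubsection*{A2.2- Perturbing an arbitrary law}

We use the Maurey--Pisier inequality~\cite[Theorem 2.2]{Pis} in the following form. If $G$ is smooth and Lipschitz on $\mathbb R^N$, and $\xi,\eta$ are independent standard Gaussian vectors, then
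\begin{equation}\label{MP}
\E\exp\big(G(\xi)-\E G(\xi)\big)\le\E\exp\big(\tfrac\pi2\,\eta^\top\nabla G(\xi)\big).
\end{equation}

\begin{lemma}\label{L5}
Let $P_0$ have mean $\mu_0$ and covariance $\Sigma$, and suppose that $\kappa=\kappa(\Sigma)$ satisfies $n\kappa^2\ge N^2$. Then $(P_0,n)$ has a $\kappa/(30\sqrt n)$-perturbation.
\end{lemma}

\begin{proof}
\emph{Choice of weights.} Put $\lambda=\kappa^4/(8N^3)$. Let $t$ minimize $F(t)+2\lambda\sum_e1/t_e$ over $(0,1]^N$. A minimizer exists because the function tends to infinity when some $t_e\to0$. Write $g_e=g_e(t)$ and $H=\sum_e1/t_e$.

The first-order conditions are $g_e\le\lambda/t_e^2$, with equality when $t_e<1$. Hence $F(t)\le\lambda H$. Taking $w_e=1/(Ht_e)$ in the definition of $\kappa$ gives
\begin{equation}\label{H}
\kappa^4\le H^2F(t)\le\lambda H^3,\qquad\text{and so}\quad H\ge2N .
\end{equation}
The links with $t_e=1$ contribute at most $N$ to $H$. Therefore
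\begin{equation}\label{dual}
\sqrt\lambda\,H/2\le\sum_e\sqrt{g_e}\le\sqrt\lambda\,H .
\end{equation}

\emph{Construction.} Let $\tau=(64n^2\lambda H)^{-1/4}$. The hypothesis gives $\lambda\ge N/(8n^2)$. Together with \eqref{H}, this yields
\begin{equation}\label{tau}
\tau^4NH\le1/8,\qquad\tau^2N\le1/4 .
\end{equation}
Put $\zeta=\zeta(X)=\tau D_t^{1/2}(X-\mu_0)$ and $\Theta=P_0[\zeta\zeta^\top]$. Then $\|\zeta\|_2^2\le\tau^2N\le1/4$ and $\|\Theta\|_F^2=\tau^4F(t)\le\tau^4\lambda H=(8n)^{-2}$. For a standard Gaussian vector $\xi\in\mathbb R^N$, define
\[
\varphi_\xi(X)=e^{\|\zeta\|_2^2/2}\sin(\zeta^\top\xi),\qquad f_\xi=\tfrac13\big(\varphi_\xi-P_0[\varphi_\xi]\big).
\]
We have $|\varphi_\xi|\le e^{1/8}<3/2$ and $f_{-\xi}=-f_\xi$. This gives the first property of a perturbation.

\emph{The exponential moment.} The function $(\xi,\xi')\mapsto P_0[f_\xi f_{\xi'}]$ is smooth, has bounded derivatives, and is odd in each argument. Its matrix $A=A(\xi,\xi')$ of mixed second derivatives is the cross-covariance under $P_0$ of $\nabla_\xi\varphi_\xi/3$ and $\nabla_{\xi'}\varphi_{\xi'}/3$. Each of these vectors is $\zeta$ times a scalar of modulus at most one. So for all $y,y'$,
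\[
(y^\top Ay')^2\le(y^\top\Theta y)(y'^\top\Theta y').
\]
Sum this over the pairs of singular vectors of $A$ and apply Cauchy--Schwarz. This gives $\|A\|_F\le\|\Theta\|_F\le1/(8n)$.

Now apply \eqref{MP} first in $\xi$ and then in $\xi'$. Both times the function is odd in the variable concerned, so its mean is zero. With independent standard Gaussian vectors $\eta,\eta'$ and $c=\pi^2nx/4$, we obtain
\[
\E\exp(nxP_0[f_\xi f_{\xi'}])\le\E\exp(c\,\eta^\top A\eta')=\E\det(I-c^2AA^\top)^{-1/2}\le e^{x^2}
\]
for $|x|\le1$. The last step uses $c^2\|A\|_F^2\le x^2/2$ and $(1-s)^{-1/2}\le e^s$ for $0\le s\le1/2$.

\emph{The change in the mean.} Write $\bar X=X-\mu_0$. Then $3\delta_e=I_e+J_e$, where
\[
I_e=P_0[\bar X_e\,\zeta^\top\xi],\qquad J_e=P_0[\bar X_e(\varphi_\xi-\zeta^\top\xi)].
\]
The variable $I_e$ is centred normal with variance $\tau^2g_e$.

To bound $J_e$, take two networks $X,X'$ and put $\zeta'=\zeta(X')$. The Gaussian characteristic function gives
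\[
\E_\xi\,\varphi_\xi(X)\varphi_\xi(X')=\sinh(\zeta^\top\zeta'),\qquad
\E_\xi\,\varphi_\xi(X)\,\zeta'^\top\xi=\zeta^\top\zeta' .
\]
We have $|\zeta^\top\zeta'|\le\tau^2N\le1/4$, and $|\sinh s-s|\le|s|^3/5$ for $|s|\le1/4$. Under $P_0\otimes P_0$, the second moment of $\zeta^\top\zeta'$ is $\|\Theta\|_F^2\le\tau^4\lambda H$. Hence, by \eqref{tau},
\[
\E J_e^2=(P_0\otimes P_0)\big[\bar X_e\bar X_e'\big(\sinh(\zeta^\top\zeta')-\zeta^\top\zeta'\big)\big]
\le\frac{\tau^2N\cdot\tau^4\lambda H}5\le\frac{\tau^2\lambda}{36}.
\]
Put $\theta=\tau\sqrt\lambda\,H$. Since $H\ge2N$, we have $\sum_e(\E J_e^2)^{1/2}\le\theta/12$. By \eqref{dual} and Minkowski's inequality,
\[
3\E\|\delta\|_1\ge\sqrt{2/\pi}\,\frac\theta2-\frac\theta{12}\ge0.3\,\theta,\qquad
3(\E\|\delta\|_1^2)^{1/2}\le\theta+\frac\theta{12}\le1.2\,\theta .
\]
Finally, $\theta=(\lambda H^3)^{1/4}/\sqrt{8n}\ge\kappa/(3\sqrt n)$ by \eqref{H}. This proves the third property.
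\end{proof}

\subsubsection*{A2.3- Proof of i}
Let $Q\in\cN(P)$ and fix $k$. The covariance matrix $\Sigma'$ of $Q_k$ satisfies
\[
\Sigma'\preceq Q_k[(X-\mu_0)(X-\mu_0)^\top]\preceq2\Sigma_k+E,\qquad E=\int(X-\mu_0)(X-\mu_0)^\top d\nu_k .
\]
The entries of $E$ are at most $1/n_k$ in absolute value. Given $w>0$ with $\sum_ew_e=1$, put $t_e=2/(w_e+1/N)$. Then $\sum_e1/t_e=1$ and $t_e\le\min(2/w_e,2N)$. Hence
\[
\kappa(\Sigma')^2\le\|D_t^{1/2}\Sigma'D_t^{1/2}\|_F\le4F_k(1/w)^{1/2}+2N^2/n_k .
\]
Taking the infimum over $w$ gives $\kappa(\Sigma')\le2\kappa(\Sigma_k)+\sqrt2N/\sqrt{n_k}$. So each $r_k$ grows by a factor of at most $3$. \qed

\subsubsection*{A2.4- Proof of ii}
Put $a_k=\kappa(\Sigma_k)/(30\sqrt{n_k})$ if $n_k\kappa(\Sigma_k)^2\ge N^2$, and $a_k=0$ otherwise. Let $B=(\sum_k(N/n_k)^{4/3})^{3/4}$. Since $r_k\le30a_k+2N/n_k$, we have $\rho\le30\|a\|_{4/3}+2B$.

If $\|a\|_{4/3}\ge\rho/60$, Lemmas \ref{L4} and \ref{L5} give the result with $1$ in place of $\gamma$. This includes the case in which $n_k\kappa(\Sigma_k)^2\ge N^2$ for every $k$, because then $a_k\ge r_k/60$. Otherwise $B\ge\rho/4$, and it suffices to find $Q\in\cN(P)$ with power at most $\alpha+\varepsilon$ and
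\begin{equation}\label{goal}
\Delta(Q)\ge\varepsilon\gamma B/256 .
\end{equation}

Suppose first that $\gamma=m^{-3/4}$. Choose a binary network $X_0$ with $d(X_0,\mu_0)\ge N/2$. In one group of size $K$, replace each network by $X_0$ independently with probability $\varepsilon/K$. The resulting $Q$ lies in $\cN(P)$, and the law of the sample changes by at most $\varepsilon$ in total variation. Also $\Delta(Q)\ge\varepsilon N/(2K)\ge\varepsilon\gamma B/2$.

For the other two values of $\gamma$, choose laws $\Pi_+,\Pi_-$ of binary networks, with means $\mu_+,\mu_-$, and numbers $\pi_k\le1/(2n_k)$, as follows.
\begin{enumerate}
\item[-] If $\gamma=K/\max_ln_l$, let $\Pi_+$ and $\Pi_-$ be concentrated on the complete and the empty network, and let $\pi_k=1/(2\max_ln_l)$.
\item[-] In the remaining case, let $\Pi_\pm$ have independent links with probabilities $\mu_{0e}\pm\min(\mu_{0e},1-\mu_{0e})$, and let $\pi_k=1/(2n_k)$.
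\end{enumerate}
In both cases the laws $P_k'=(1-\pi_k)P_k+\pi_k(\Pi_++\Pi_-)/2$ have a common mean. So the test rejects under $P'$ with probability at most $\alpha$.

Let $f_k$ be a uniform random sign times the density of $\pi_k(\Pi_+-\Pi_-)/2$ with respect to $P_k'$. Then $|f_k|\le1$, $P_k'[f_k]=0$ and $P_k'[f_k^2]\le P_k'[|f_k|]\le\pi_k$. Hence
\[
\E\exp(n_kxP_k'[f_kf_k'])\le\cosh(n_k\pi_kx)\le e^{x^2}.
\]
The norm $\|\delta_k\|_1=\pi_kd(\mu_+,\mu_-)/2$ is not random and is at least $\gamma N/(4n_k)$. Thus $f_k$ is a $\gamma N/(4n_k)$-perturbation of $(P_k',n_k)$.

Lemma~\ref{L4}, applied to $P'$, gives $Q$ with power at most $\alpha+\varepsilon$ that satisfies \eqref{goal}. It lies in $\cN(P)$ because $Q_k\le2P_k'\le2P_k+\pi_k(\Pi_++\Pi_-)$. If the $P_k$ are binary, so are all the laws used in this proof. \qed

\subsection*{A3- The statistic of Fraiman and Fraiman}

Take two groups and a single binary link. Let $\hat p_1,\hat p_2$ be its frequencies in the groups, $\hat p$ the pooled frequency, and $n=n_1+n_2$. Up to a positive normalizing constant, the statistic of~\cite{FF} is
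\[
T_0=\sum_{k=1}^2\sqrt{n_k}\Big(\frac{n_k}{n_k-1}\,2\hat p_k(1-\hat p_k)-\frac n{n-1}(\hat p+\hat p_k-2\hat p\hat p_k)\Big),
\]
and the test rejects in the lower tail. If $n_1=n_2=K$ and both link probabilities equal $p\in(0,1)$, then
\[
\sqrt K\,T_0=\frac K{K-1}\Big(\frac{4K\hat p(1-\hat p)}{2K-1}-K(\hat p_1-\hat p_2)^2\Big)\longrightarrow2p(1-p)(1-\chi_1^2)
\]
in law. So no normalizing constant gives a normal limit.

If $n_2=9n_1$ and the link probabilities are $0.2$ and $0.1$, then $\hat p\to0.11$ and
\[
T_0/\sqrt{n_1}\longrightarrow(0.2-0.11)(1-0.4)+3(0.1-0.11)(1-0.2)=0.03
\]
in probability. The limit is positive, so the power at this alternative tends to zero. This is why Theorem~\ref{upper} uses a different statistic.

\begin{thebibliography}{99}

\bibitem{FF} D. Fraiman and R. Fraiman. Statistical comparison of brain networks. arXiv:1707.01585, 2017.

\bibitem{Gin} C. E. Ginestet, J. Li, P. Balachandran, S. Rosenberg and E. D. Kolaczyk. Hypothesis testing for network data in functional neuroimaging. \emph{Ann. Appl. Stat.} 11 (2017), 725--750.

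\bibitem{CQ} S. X. Chen and Y.-L. Qin. A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.} 38 (2010), 808--835.

\bibitem{WX} R. Wang and W. Xu. An approximate randomization test for high-dimensional two-sample Behrens--Fisher problem under arbitrary covariances. arXiv:2108.01860.

\bibitem{KR} I. Kim and A. Ramdas. Dimension-agnostic inference using cross U-statistics. arXiv:2011.05068.

\bibitem{Gho} D. Ghoshdastidar, M. Gutzeit, A. Carpentier and U. von Luxburg. Two-sample hypothesis testing for inhomogeneous random graphs. \emph{Ann. Statist.} 48 (2020), 2208--2229.

\bibitem{Cha} S. Chatterjee, D. Saha, S. Dan and B. B. Bhattacharya. Two-sample tests for inhomogeneous random graphs in $L_r$ norm: optimality and asymptotics. \emph{AISTATS}, PMLR 206 (2023), 6903--6911.

\bibitem{Dan} S. Dan. Two-sample testing for inhomogeneous random graphs in non-integral $L_r$ norms. arXiv:2609.33968, 2026.

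\bibitem{VV} G. Valiant and P. Valiant. An automatic inequality prover and instance optimal identity testing. \emph{SIAM J. Comput.} 46 (2017), 429--455.

\bibitem{Lam} J. Lam-Weil, A. Carpentier and B. K. Sriperumbudur. Local minimax rates for closeness testing of discrete distributions. \emph{Bernoulli} 28 (2022).

\bibitem{CC} J. Chhor and A. Carpentier. Sharp local minimax rates for goodness-of-fit testing in multivariate binomial and Poisson families and in multinomials. arXiv:2012.13766.

\bibitem{CMS} J. Chhor, R. Mukherjee and S. Sen. Sparse signal detection in heteroscedastic Gaussian sequence models: sharp minimax rates. arXiv:2211.08580.

\bibitem{BF} G. Blanchard and J.-B. Fermanian. Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv:2109.01730.

\bibitem{CP} M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. \emph{Proc. 47th ACM Symposium on Theory of Computing} (2015), 183--192.

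\bibitem{IS} Yu. I. Ingster and I. A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem{BS} R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27 (1956), 1115--1122.

\bibitem{Pis} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, Springer, 1986, 167--241.

\end{thebibliography}
\end{document}
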